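\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{\textbf{Likelihood ratio order by chance: the probability and the shape of an ordered table}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $I$ treatments with a response in $J$ ordinal categories are equally effective, the sample may still satisfy the likelihood ratio order by chance. We ask how often this happens and what such a table looks like. The large-sample probability is a weight of the chi-bar distribution of the phi-divergence test statistics. We approximate it by a product over the eigenvalues of two doubly stochastic matrices, one for each margin. If the probabilities within each margin have bounded ratios, the relative error is $O((\log I\log J)^{-2})$ as $\max(I,J)\to\infty$. For uniform margins and $I,J\to\infty$, the rescaled log-linear interaction of an ordered table converges to a product of normal scores, and its Hermite coefficients have independent normal fluctuations with variances $1/(1+kl)$. This holds in the Gaussian limit, and for multinomial samples of total size $n\gg(IJ)^5$. Finally, take uniform margins and a local alternative of fixed length whose direction is drawn uniformly from the ordered ones. As $n\to\infty$ and then $I,J\to\infty$, the power of the phi-divergence tests tends to the nominal size, while a linear test attains the power envelope.
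\end{abstract}

\section{Introduction\label{Intro}}

Suppose that $I\geq2$ ordered treatments are compared on a response with $J\geq2$ ordered categories. Treatment $i$ is given to $n_i$ individuals and yields multinomial counts $(N_{i1},\dots,N_{iJ})$ with probabilities $(\pi_{i1},\dots,\pi_{iJ})$, the $I$ samples being independent. Put $n=\sum_in_i$ and $\nu_i=n_i/n$. The hypothesis of homogeneity is $H_0:\pi_{ij}=\pi_j>0$, and we call $\bnu=(\nu_i)$ and $\bpi=(\pi_j)$ the margins. The likelihood ratio order requires the $d=(I-1)(J-1)$ local odds ratios to satisfy
\begin{equation}
\frac{\pi_{ij}\,\pi_{i+1,j+1}}{\pi_{i+1,j}\,\pi_{i,j+1}}\geq1,\qquad i<I,\ j<J.\label{order}
\end{equation}
The likelihood ratio test of $H_0$ against (\ref{order}) was studied by Dykstra et al.\ (1995) and Dardanoni and Forcina (1998). Mart\'{\i}n, Mata and Pardo (2014) introduced two families of phi-divergence statistics, $T_\phi$ and $S_\phi$, and proved that under $H_0$ all of them have the limiting distribution function
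\[
\sum_{h=0}^{d}w_h\Pr(\chi^2_{d-h}\leq x).
\]
They also showed that the covariance matrix which determines the weights $w_h$ is a Kronecker product of two tridiagonal matrices, one for each margin.

The weight $w_0$ has a direct meaning. Let $\cO$ be the event that all counts are positive and satisfy (\ref{order}) with $N_{ij}$ in place of $\pi_{ij}$. Then $w_0=\lim_{n\to\infty}\Pr(\cO)$ under $H_0$. For the margins of Table \ref{ulcer}, Mart\'{\i}n et al.\ (2014) found $w_0\approx0.0006$, and in slightly larger tables $\cO$ is too rare to be seen in a direct simulation. How small is its probability, and what does the table look like when it occurs? The second question also concerns the alternative hypothesis. By the rotational symmetry of the normal distribution, it asks for the typical direction among those allowed by (\ref{order}).

\begin{table}[htbp]\centering
\begin{tabular}{lcccc}\hline
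Side effects & Operation 1 & Operation 2 & Operation 3 & Operation 4\\\hline
None & 61 & 68 & 58 & 53\\
Slight & 28 & 23 & 40 & 38\\
Moderate & 7 & 13 & 12 & 16\\\hline
\end{tabular}
\caption{Duodenal ulcer data of Dardanoni and Forcina (1998), with $I=4$ and $J=3$.\label{ulcer}}
\end{table}

For uniform margins the answer to the second question can be put as follows. Condition an $I\times J$ matrix of independent standard normal variables on having all its mixed second differences nonnegative, and remove its row and column means. As $I,J\to\infty$, the squared Frobenius norm of the result is asymptotic to $IJ$. Its squared distance from a fixed matrix of rank one is asymptotic to only $\log\log I\,\log\log J$. That matrix approximates $\Phi^{-1}(u)\Phi^{-1}(v)$, where $\Phi$ is the standard normal distribution function. This is the interaction of the bivariate normal distribution (see Goodman, 1981).

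The case of two treatments and uniform $\bpi$ is classical. There $w_0=1/J!$ and the conditioned table is a vector of normal order statistics, whose distance from the normal quantiles was studied by de Wet and Venter (1972) and Berthet and Fort (2020). With three treatments and uniform $\bpi$, the event is that $J$ independent points in the plane form an increasing chain. Deuschel and Zeitouni (1995) treated such events on the exponential scale, under regularity conditions on the density. Erickson and Kretschmann (2023) computed volumes of polytopes of Monge matrices, which obey the reversed inequalities, in the symmetric and two-row cases; their measure is different from ours. For general normal orthant probabilities there are simulation methods based on exponential tilting (Botev, 2017) and exact integral formulas (Schange, 2026). We know of no earlier asymptotic formula for $w_0$, or limit shape, when both dimensions grow.

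Our method is to represent the conditioned table by independent exponential variables and to add a Gaussian correction. This strategy comes from the work of Barvinok (2010) and Barvinok and Hartigan (2010) on tables with fixed margins and other polytopes. The Kronecker structure reduces the resulting optimization problem to one for each margin, and the error is controlled by integration by parts, as in Stein (1972).

Section \ref{Model} associates scores with each margin and proves a concentration inequality for all margins. Section \ref{Approx} contains the product formula and its error bound. Section \ref{Asym} gives explicit limits for uniform margins. Section \ref{Ex} returns to Table \ref{ulcer}, and Section \ref{Power} derives the consequence for power. The longer proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

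\section{Modeling ordered tables through marginal scores\label{Model}}

Let $\bq=(q_1,\dots,q_K)$ be a positive probability vector with $K\geq2$, and let $u_i=q_1+\dots+q_i$. For $i=1,\dots,K-1$ define $g_i\in\mathbb{R}^K$ by $g_i(r)=u_i-1\{r\leq i\}$. These vectors have mean zero under $\bq$, and their Gram matrix under $\bq$ is
\[
V(\bq)=\big(\min(u_i,u_k)-u_iu_k\big)_{i,k}.
\]
Its inverse is tridiagonal, with diagonal entries $q_i^{-1}+q_{i+1}^{-1}$. When both margins appear, a prime marks the objects built from $\bpi$.

Let $\cE$ be the $d$-dimensional space of interactions, that is, of $I\times J$ matrices $x$ with $\sum_i\nu_ix_{ij}=\sum_j\pi_jx_{ij}=0$. It carries the Fisher inner product $\langle x,\tilde x\rangle=\sum\nu_i\pi_jx_{ij}\tilde x_{ij}$ and the associated norm $\|\cdot\|$. The matrices $g_i\otimes g_j'$ form a basis, in which $x$ has coordinates
\[
\Delta_{ij}x=x_{ij}-x_{i+1,j}-x_{i,j+1}+x_{i+1,j+1}.
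\]
The order (\ref{order}) corresponds to the cone $\cC=\{x\in\cE:\Delta x\geq0\}$. The entries of $V(\bq)$ are positive, so any two elements of $\cC$ have a nonnegative inner product.

Let $\overline\Theta$ be $\sqrt n$ times the projection on $\cE$ of the matrix $(\log N_{ij})$, and zero if a cell is empty. For fixed margins, under $H_0$, $\overline\Theta$ converges in law to a standard normal vector $Z$ in $\cE$. The covariance of $\Delta Z$ is $H=V(\bnu)^{-1}\otimes V(\bpi)^{-1}$, the matrix in Theorem 2 of Mart\'{\i}n et al.\ (2014). Hence
\[
w_0=\Pr(Z\in\cC),
\]
and the limit law of $\overline\Theta$ given $\cO$ is that of $Z$ given $Z\in\cC$. We write $\Theta$ for a random matrix with this conditional law.

The function $\frac12a^TV(\bq)a-\sum\log a_i$ is strictly convex on the positive orthant and has a unique minimizer $a$, characterized by $a_i(V(\bq)a)_i=1$ for all $i$. Thus
\[
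P(\bq)=\big(a_iV_{ik}(\bq)a_k\big)_{i,k}
\]
is the doubly stochastic scaling of $V(\bq)$ (Sinkhorn, 1964). Its eigenvalues are $1=\lambda_1(\bq)\geq\dots\geq\lambda_{K-1}(\bq)>0$. Define
\[
z(\bq)=\sum_ia_ig_i,\qquad\tau(\bq)=\sum_iP_{ii}(\bq),\qquad\eta(\bq)=\sum_iP_{ii}(\bq)^2 .
\]
We call $z(\bq)$ the scores of $\bq$. They are increasing and satisfy $z_{i+1}=z_i-1/(q_1z_1+\dots+q_iz_i)$. For uniform $\bq$ this is, after rescaling, the recursion that Hall et al.\ (2014) found in a model of the quantum harmonic oscillator. McKeague and Levin (2016) proved that the empirical distribution of its solution is asymptotically normal.

For the whole table put
\[
P=P(\bnu)\otimes P(\bpi),\qquad\Theta^*=\big(z_i(\bnu)z_j(\bpi)\big)_{i,j},\qquad\tau=\tau(\bnu)\tau(\bpi),\qquad\eta=\eta(\bnu)\eta(\bpi).
\]
Then $P$ is doubly stochastic, $\tau=\tr P$ and $\eta=\sum_kP_{kk}^2$. The map $A:\mathbb{R}^d\to\cE$ given by $Ay=\sum y_{ij}a_ia_j'\,g_i\otimes g_j'$ sends the nonnegative orthant onto $\cC$. It satisfies $A^*A=P$ and $A\one=\Theta^*$, so $\|\Theta^*\|^2=d$. Finally, let $B=AA^*$ and
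\[
\cL(t)=\E\exp\big(-\tfrac t2\,\xi^TP\xi\big),\qquad t\geq0,
\]
where $\xi+\one$ is a vector of $d$ independent standard exponential variables.

\begin{theorem}\label{ThRep}
For all positive margins,
\begin{equation}
w_0=\Big(\frac e{2\pi}\Big)^{d/2}(\det P)^{1/2}\,\cL(1).\label{rep}
\end{equation}
The vector $y=A^{-1}\Theta$ has a density on $[0,\infty)^d$ proportional to $\exp(-\one^Ty-\frac12\xi^TP\xi)$, where $\xi=y-\one$. Moreover,
\begin{equation}
\E\|\Theta-\Theta^*\|^2\leq\tau.\label{conc}
\end{equation}
\end{theorem}

\begin{proof}
The density of $A^{-1}Z$ is $(2\pi)^{-d/2}(\det P)^{1/2}\exp(-\frac12y^TPy)$. Since $P\one=\one$, we have $y^TPy=\xi^TP\xi+2\cdot\one^Ty-d$, which gives the first two assertions. Next, $\|\Theta-\Theta^*\|^2$ equals $Q=\xi^TP\xi$. Its mean is $\E[Qe^{-Q/2}]/\E[e^{-Q/2}]$, with both expectations taken for independent exponential variables. As $Q$ and $e^{-Q/2}$ are negatively correlated, this ratio is at most $\E Q=\tr P$.
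\end{proof}

The next result shows that $\tau$ is typically much smaller than $d$.

\begin{theorem}\label{ThMarg}
Every positive $\bq$ satisfies $\tau(\bq)\leq e\,(1-\log(q_1q_K))$. If $\max q_i\leq\Lambda\min q_i$, then $\tau(\bq)\leq C\Lambda^2\log\log(3K)$ and $\eta(\bq)\leq C\Lambda^4(\log K)^{-2}$.
\end{theorem}

\begin{proof}
Write $t_i=\log(u_i/(1-u_i))$, $\rho_{ik}=e^{-|t_i-t_k|/2}$ and $\alpha_i=P_{ii}(\bq)^{1/2}$. Then $P_{ik}(\bq)=\alpha_i\rho_{ik}\alpha_k$, so $1/\alpha_i=\sum_l\rho_{il}\alpha_l$. From $\rho_{il}\geq\rho_{ik}\rho_{kl}$ we get $\alpha_k\geq\rho_{ik}\alpha_i$, and therefore
\begin{equation}
1=\sum_kP_{ik}(\bq)\geq P_{ii}(\bq)\sum_k\rho_{ik}^2.\label{diag}
\end{equation}
If an interval of length one contains $m$ of the points $t_i$, each of them has $P_{ii}(\bq)\leq e/m$. The first bound follows because $t_{K-1}-t_1\leq-\log(q_1q_K)$.

Under the ratio condition, for $i\leq K/2$ and $i\leq k\leq3K/4$ we have $\rho_{ik}^2\geq(1-u_k)u_i/u_k\geq i/(4\Lambda^2k)$. The sum of $1/k$ over this range is at least $\log(3K/(4i))\geq\frac12\log(K/i)$. By (\ref{diag}), $P_{ii}(\bq)\leq8\Lambda^2/(i\log(K/i))$. The same bound holds for the index $K-i$, and summation completes the proof.
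\end{proof}

\section{Approximation based on the marginal eigenvalues\label{Approx}}

If the exponential variables in $\cL(1)$ are replaced by normal ones, (\ref{rep}) becomes
\begin{equation}
\widehat w_0=\prod_{k=1}^{I-1}\prod_{l=1}^{J-1}\left(\frac e{2\pi}\cdot\frac{\lambda_k(\bnu)\lambda_l(\bpi)}{1+\lambda_k(\bnu)\lambda_l(\bpi)}\right)^{1/2}.\label{what}
\end{equation}
Since $\cL(1)$ can be arbitrarily small, a central limit theorem does not justify this step. The following theorem bounds the relative error, with a constant that depends neither on the dimensions nor on the margins.

\begin{theorem}\label{ThMain}
There is an absolute constant $C$ such that, whenever $\eta\leq1$,
\begin{equation}
|\log(w_0/\widehat w_0)|\leq C\eta.\label{err}
\end{equation}
Under the same condition, for all $f\in\cE$ and $|s|\leq1$,
\begin{gather}
\Big|\E e^{\mathrm{i}\langle f,\Theta-\Theta^*\rangle}-e^{-\frac12\langle f,B(\Id+B)^{-1}f\rangle}\Big|\leq C\big(\|f\|+\|f\|^3\big)\sqrt\eta,\label{cf}\\
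\Big|\log\E e^{-\frac s2\|\Theta-\Theta^*\|^2}+\tfrac12\log\det\big(\Id+sP(\Id+P)^{-1}\big)\Big|\leq C\eta.\label{mgf}
\end{gather}
\end{theorem}

\begin{proof}
Let $F(t)=\log\cL(t)+\frac12\log\det(\Id+tP)$, so that $F(0)=0$. For $0<t\leq2$ and $G=tP$,
\[
2tF'(t)=\tr G(\Id+G)^{-1}-\E[\xi^TG\xi],
\]
where now $y=\xi+\one$ has density proportional to $\exp(-\one^Ty-\frac12\xi^TG\xi)$ on the orthant. By the Proposition in Section \ref{prop}, the right side is at most $Ct^2\eta$ in absolute value. Hence $|F|\leq C\eta$ on $[0,2]$. By Theorem \ref{ThRep}, the left sides of (\ref{err}) and (\ref{mgf}) are $|F(1)|$ and $|F(1+s)-F(1)|$. Inequality (\ref{cf}) is the second part of the same Proposition.
\end{proof}

Theorems \ref{ThMarg} and \ref{ThMain} combine as follows.

\begin{corollary}\label{Cor}
If $\max\nu_i/\min\nu_i$ and $\max\pi_j/\min\pi_j$ stay bounded and $\max(I,J)\to\infty$, then
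\[
w_0=\widehat w_0\big(1+O((\log I\log J)^{-2})\big).
\]
\end{corollary}

The order $\eta$ in (\ref{err}) cannot be improved in general. Take $J=2$ and let $\nu_1,\nu_I\to1/2$ with $I$ fixed. All the $\rho_{ik}$ tend to one, so $P\to\one\one^T/d$ and $\eta\to1/d$. A gamma integral and Stirling's series then give
\[
\frac{w_0}{\widehat w_0}\to\frac{(2d/e)^{d/2}\,\Gamma(d/2)}{\sqrt2\,\Gamma(d)}=\exp\Big(\frac1{12d}+O(d^{-3})\Big).
\]

No matrix of order $d$ is needed to evaluate (\ref{what}).

\begin{algorithm}[Scores and probability of the order]\label{Alg}
\rm Carry out the first two steps for $\bq=\bnu$ and for $\bq=\bpi$.

\noindent\texttt{STEP 1:} Minimize the convex function $\frac12a^TV(\bq)a-\sum\log a_i$.

\noindent\texttt{STEP 2:} Form $z(\bq)$ and $P(\bq)$, and compute the eigenvalues of $P(\bq)$.

\noindent\texttt{STEP 3:} Evaluate (\ref{what}).
\end{algorithm}

\section{Asymptotic distribution for uniform margins\label{Asym}}

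For $\bq=(1/K,\dots,1/K)$ we write $P_K$, $z_K$, $\tau_K$ and $\lambda_{K,k}$, with $\lambda_{K,k}=0$ for $k\geq K$. We identify vectors with step functions on $(0,1)$, and matrices with step functions on $(0,1)^2$, using steps of equal length. The inner products above are then those of $L^2$. If both margins are uniform, $B=B_I\otimes B_J$, where $B_K=\sum_ia_i^2\langle g_i,\cdot\rangle g_i$.

Let $U=\Phi'\circ\Phi^{-1}$ and $\psi_k=\mathrm{He}_k\circ\Phi^{-1}/\sqrt{k!}$, where $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$. The functions $\psi_0=1,\ \psi_1=\Phi^{-1},\dots$ form an orthonormal basis of $L^2(0,1)$. Euler's constant is denoted by $\gamma$. The next theorem, proved in Section \ref{PfUnif}, contains what we need about one margin.

\begin{theorem}\label{ThUnif}
Let $\bq$ be uniform and $K\to\infty$.
\begin{enumerate}
\item[(a)] The numbers $s_i=\sqrt K/a_i$ satisfy $1-C/\log K\leq s_i/(KU(i/K))\leq1$ for all $i$.
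\item[(b)] $z_K/\sqrt K\to\psi_1$ in $L^2$, $B_K\to\sum_{k\geq1}k^{-1}\langle\psi_k,\cdot\rangle\psi_k$ in operator norm, and $\sum_k(\lambda_{K,k}-1/k)^2\to0$.
\item[(c)] $\tau_K=\log(2\log K)+\gamma+o(1)$.
\end{enumerate}
\end{theorem}

If $\chi\in C^2[0,1]$ and $\chi(0)=\chi'(0)=0$, then $|\chi(x)-\chi(y)|$ is at most a constant times $(x+y)|x-y|$. For such a function, (b) and the Cauchy--Schwarz inequality give, as $K,I,J\to\infty$,
\begin{equation}
\sum_k\chi(\lambda_{K,k})\to\sum_{k\geq1}\chi\Big(\frac1k\Big),\qquad\sum_{k,l}\chi(\lambda_{I,k}\lambda_{J,l})\to\sum_{k,l\geq1}\chi\Big(\frac1{kl}\Big).\label{sums}
\end{equation}

\begin{theorem}\label{ThW}
The sequence $D_K=(K!)^2(e/2\pi)^{K-1}\det P_K$ satisfies $D_K\sim2\log K$.
\begin{enumerate}
\item[(a)] If $I$ and $\bnu$ are fixed, $\bpi$ is uniform and $J\to\infty$, then, with $\lambda_k=\lambda_k(\bnu)$,
\[
w_0\sim\frac1{(J!)^{I-1}}\prod_{k=1}^{I-1}\Big(\lambda_k^{J-1}\,(2\log J)^{1-\lambda_k}\,\Gamma(1+\lambda_k)\Big)^{1/2}.
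\]
\item[(b)] If both margins are uniform and $I,J\to\infty$ at any relative rate, then
\[
w_0\sim\Big(\frac{2\pi}e\Big)^{d/2}\;\frac{D_I^{(J-1)/2}\,D_J^{(I-1)/2}}{(I!)^{J-1}\,(J!)^{I-1}}\;e^{-\tau_I\tau_J/2}\prod_{k,l\geq1}\bigg(\frac{e^{1/(kl)}}{1+1/(kl)}\bigg)^{1/2}.
\]
\item[(c)] Under the conditions of (b), for each fixed $h$,
\[
w_h\sim\frac{w_0}{h!}\Big(\frac{I^2J^2}{\sqrt{8\pi}}\Big)^h.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $0<x\leq1$, apply (\ref{sums}) to $\chi(\lambda)=\log(1+x\lambda)-x\lambda$. By the Weierstrass product the limit is $-\gamma x-\log\Gamma(1+x)$. Together with Theorem \ref{ThUnif}(c), this gives
\begin{equation}
\det(\Id+xP_K)\sim(2\log K)^x/\Gamma(1+x).\label{det}
\end{equation}
In a $K\times2$ table with uniform $\bnu$ we have $P=P_K$. Also $w_0=1/K!$, since $\Delta Z$ has the law of the successive differences of $K$ independent, identically distributed normal variables. Corollary \ref{Cor} therefore gives $D_K\sim\det(\Id+P_K)\sim2\log K$.

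In (a) and (b) we have $\eta\to0$ by Theorem \ref{ThMarg}, so
\[
w_0\sim\widehat w_0=(e/2\pi)^{d/2}\det P(\bnu)^{(J-1)/2}\det P(\bpi)^{(I-1)/2}\det(\Id+P)^{-1/2}.
\]
Express the determinant of each uniform margin through $D_K$. For (a), apply (\ref{det}) to the factors of $\det(\Id+P)=\prod_k\det(\Id+\lambda_kP_J)$. For (b), apply (\ref{sums}) with $\chi(\lambda)=\log(1+\lambda)-\lambda$ to $\log\det(\Id+P)-\tau_I\tau_J$. Part (c) is proved in Section \ref{PfWh}.
\end{proof}

In particular, $\log w_0=-d\log(IJ)+O(IJ)$ in case (b). For three treatments with equal sample sizes the eigenvalues are $1$ and $1/3$, and (a) reads
\[
w_0\sim\Gamma(4/3)^{1/2}\,3^{-(J-1)/2}\,(2\log J)^{1/3}/(J!)^2 .
\]
We now describe the table itself.

\begin{theorem}\label{ThShape}
Let both margins be uniform and $I,J\to\infty$ at any relative rate.
\begin{enumerate}
\item[(a)] $\Theta/\sqrt{IJ}$ converges in probability, in $L^2((0,1)^2)$, to $\Phi^{-1}(u)\Phi^{-1}(v)$.
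\item[(b)] For every $f\in L^2((0,1)^2)$,
\[
\langle f,\Theta-\Theta^*\rangle\Longrightarrow\mathcal N\Big(0,\sum_{k,l\geq1}\frac{\langle f,\psi_k\otimes\psi_l\rangle^2}{1+kl}\Big).
\]
\item[(c)] With $Z_{kl}$ independent and standard normal,
\[
\|\Theta-\Theta^*\|^2-\tau_I\tau_J\Longrightarrow\sum_{k,l\geq1}\Big(\frac{Z_{kl}^2}{1+kl}-\frac1{kl}\Big),
\]
where the series converges in mean square.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{ThUnif}(b), $\Theta^*/\sqrt{IJ}\to\psi_1\otimes\psi_1$. Since $\tau=o(IJ)$, (\ref{conc}) gives (a).

The operator $B$ vanishes on $\cE^\perp$, so (\ref{cf}) holds for all $f\in L^2$. By Theorem \ref{ThUnif}(b), $B(\Id+B)^{-1}$ converges in norm to the operator with eigenvalue $1/(1+kl)$ on $\psi_k\otimes\psi_l$, $k,l\geq1$, and zero on the remaining basis functions. As $\eta\to0$, (b) follows.

For $|s|\leq1$ let $\chi(\lambda)=\frac12\{s\lambda-\log(1+s\lambda/(1+\lambda))\}$. By (\ref{mgf}) and (\ref{sums}),
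\[
\log\E\exp\big(-\tfrac s2(\|\Theta-\Theta^*\|^2-\tau)\big)\to\sum_{k,l\geq1}\chi(1/(kl)).
\]
The right side is the corresponding transform of the series in (c). Convergence of moment generating functions near zero proves (c).
\end{proof}

So far the limit in $n$ has been taken first. The next theorem, proved in Section \ref{PfN}, lets the table grow with the sample. We do not claim that its exponent is optimal.

\begin{theorem}\label{ThN}
Assume $H_0$ with uniform margins, and let $I,J\to\infty$ and $n/(IJ)^5\to\infty$. Then $\Pr(\cO)\sim w_0$, and the three statements of Theorem \ref{ThShape} hold for $\overline\Theta$ conditionally on $\cO$.
\end{theorem}

\section{Example\label{Ex}}

For Table \ref{ulcer} we have $\bnu=(96,104,110,107)/417$, and we take for $\bpi$ its estimate $(240,129,48)/417$. Algorithm \ref{Alg} gives
\[
P(\bnu)\approx\begin{pmatrix}0.545&0.280&0.175\\0.280&0.443&0.278\\0.175&0.278&0.547\end{pmatrix},\qquad P(\bpi)\approx\begin{pmatrix}0.704&0.296\\0.296&0.704\end{pmatrix},
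\]
with eigenvalues $(1,\,0.371,\,0.164)$ and $(1,\,0.408)$. The scores are
\[
z(\bnu)\approx(-2.48,\,-0.72,\,0.61,\,2.30),\qquad z(\bpi)\approx(-1.02,\,0.67,\,3.30).
\]
Hence $\tau\approx2.16$, $\eta\approx0.79$ and $\widehat w_0\approx5.5\times10^{-4}$. Mart\'{\i}n et al.\ (2014) obtained $6.1\times10^{-4}$ by numerical integration and by simulation. Even in this small table, the error of (\ref{what}) is about ten per cent.

\section{Power study\label{Power}}

Fix $r>0$ and a nominal size $0<\alpha<1/2$. For a unit vector $v\in\cC$, consider the local alternatives
\[
\pi_{ij}\propto\pi_j\exp(rv_{ij}/\sqrt n).
\]
Under them $\overline\Theta\Rightarrow Z+rv$ as $n\to\infty$. By the Neyman--Pearson lemma, no test of asymptotic size $\alpha$ has limiting power above $\Phi(\Phi^{-1}(\alpha)+r)$.

Let $\Pi$ be the projection on $\cC$. The statistics $T_\phi$ and $S_\phi$ equal $\|\Pi\overline\Theta\|^2+o_p(1)$ under $H_0$ (see the proof of Theorem 2 in Mart\'{\i}n et al., 2014), and hence also under these contiguous alternatives. Their common limiting power is
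\[
\beta_\phi(v)=\Pr\big(\|\Pi(Z+rv)\|>c_\alpha\big),\qquad\text{where }\Pr(\|\Pi Z\|>c_\alpha)=\alpha.
\]
We compare them with the test that rejects for large values of the linear-by-linear statistic
\[
L=\frac1{\sqrt{nd}}\sum_{i,j}z_i(\bnu)z_j(\bpi)N_{ij}.
\]
With $v^*=\Theta^*/\sqrt d$, we have $L\Rightarrow\mathcal N(r\langle v,v^*\rangle,1)$. The limiting power is thus $\beta_L(v)=\Phi(\Phi^{-1}(\alpha)+r\langle v,v^*\rangle)$, and $\langle v,v^*\rangle^2$ is the Pitman efficiency of $L$ relative to the best test for the direction $v$.

Single contrasts for ordered alternatives go back to Abelson and Tukey (1963), who chose them to protect against the worst direction. Without order restrictions, any test has appreciable local power in only a few directions (Janssen, 2000). In large tables with uniform margins, the order (\ref{order}) allows one contrast to serve almost all directions.

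\begin{theorem}\label{ThPower}
Let $v$ be uniformly distributed on the unit vectors of $\cC$. For all positive margins,
\[
\E\langle v,v^*\rangle^2\geq1-\tau/d.
\]
If both margins are uniform and $I,J\to\infty$, then, in probability,
\[
\beta_L(v)\to\Phi(\Phi^{-1}(\alpha)+r)\qquad\text{and}\qquad\beta_\phi(v)\to\alpha.
\]
\end{theorem}

\begin{proof}
We may write $\Theta=\|\Theta\|v$, with $\|\Theta\|^2\sim\chi^2_d$ independent of $v$. The squared distance from $\Theta$ to the line through $\Theta^*$ is $\|\Theta\|^2(1-\langle v,v^*\rangle^2)$, so (\ref{conc}) gives the first claim. Since $\langle v,v^*\rangle\geq0$, for uniform margins we get $\|v-v^*\|\to0$ in probability. This proves the limit of $\beta_L$. Also $|\beta_\phi(v)-\beta_\phi(v^*)|\leq r\|v-v^*\|$, so it remains to show that $\beta_\phi(v^*)\to\alpha$.

Let $F(x)=\|\Pi x\|=\max\{\langle x,p\rangle:p\in\cC,\ \|p\|\leq1\}$. The generators $g_i\otimes g_1'$ span an isometric copy of the centred simple order cone with $I$ equal weights. For that cone the mean squared projection of $Z$ is $\sum_{k=2}^I1/k$ (Barlow et al., 1972, Chapter 3). Thus $\E F(Z)^2\to\infty$. Since $F$ is $1$-Lipschitz, $\operatorname{Var}F(Z)\leq1$. It follows that $F(Z)\to\infty$ in probability and $c_\alpha\to\infty$. Away from zero, the law of $F(Z)$ is a mixture of chi distributions, whose densities are uniformly bounded. It therefore suffices to prove that $F(Z+rv^*)-F(Z)\to0$ in probability.

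Let $p$ attain the maximum for $x=Z+rv^*$. As $v^*$ has a nonnegative inner product with all of $\cC$,
\[
0\leq F(x)-F(Z)\leq r\langle v^*,p\rangle.
\]
Fix $0<\varepsilon<1/2$ and write $p=p_1+p_2$, where $p_1$ collects the generators $g_i\otimes g_j'$ with both $i/I$ and $j/J$ in $[\varepsilon,1-\varepsilon]$. Both parts lie in $\cC$, so $\|p_1\|^2+\|p_2\|^2\leq1$ and $F(x)\leq\langle x,p_1\rangle+F(x)\|p_2\|$. The generators of $p_1$ have inner products at least $\varepsilon^4$, so their coefficients add up to at most $\varepsilon^{-2}$. Consequently
\[
\tfrac12F(x)\|p_1\|^2\leq F(x)(1-\|p_2\|)\leq\langle x,p_1\rangle\leq r+\varepsilon^{-2}\max_{i,j}|\langle Z,g_i\otimes g_j'\rangle|.
\]
The variables in the maximum are distributed as the values on a grid of the Brownian pillow, the continuous Gaussian field whose covariance is a product of two Brownian bridge covariances. The maximum is therefore bounded in probability, and $\|p_1\|\to0$ in probability.

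On the square $(\varepsilon,1-\varepsilon)^2$, each generator of $p_2$ depends on at most one coordinate. Let $v_\varepsilon$ equal $\psi_1\otimes\psi_1$ on this square and zero elsewhere. Since $\psi_1$ is odd about $1/2$, $p_2$ is orthogonal to $v_\varepsilon$. Hence $\langle v^*,p\rangle\leq\|p_1\|+\|v^*-v_\varepsilon\|$. Now let $I,J\to\infty$, so that $v^*\to\psi_1\otimes\psi_1$, and then $\varepsilon\to0$.
\end{proof}

This is a statement about typical directions in the Fisher metric. It makes no comparison at the worst direction, where $L$ can be poor.

\section{Summary and conclusion}

The probability that a homogeneous table is ordered by chance, and the shape of such a table, are governed by the doubly stochastic scalings of two marginal matrices. When $\eta\leq1$, their eigenvalues give $w_0$ with relative error $O(\eta)$. For uniform margins the eigenvalues tend to $1,1/2,1/3,\dots$, and as both dimensions grow, almost all of the cone (\ref{order}) lies close to the bivariate normal direction. Against local alternatives of fixed length in such directions, a linear test is asymptotically efficient and the power of the phi-divergence tests tends to their size. Our formulas concern $w_h$ for fixed $h$, and do not cover the weights that determine the usual critical values in large tables.

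\appendix
\section{Appendix}

In Sections \ref{lem} and \ref{prop}, $G$ is a symmetric positive definite matrix of order $d$, with eigenvalues at most $2$ and with $\zeta=\sum_kG_{kk}^2\leq4$. The random vector $y$ has density proportional to $\exp(-\one^Ty-\frac12\xi^TG\xi)$ on $[0,\infty)^d$, where $\xi=y-\one$. We put
\[
R=(\Id+G)^{-1},\qquad M=GR,\qquad b=G\xi,\qquad\tilde b=M\xi,\qquad m=\E\xi.
\]
The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Let $f$ be a smooth function which, together with its gradient, grows at most polynomially. Integration by parts in $y_k$, with no boundary term because of the factor $y_k$, gives
\begin{equation}
\E[\xi_kf]=\E[y_k(\partial_kf-b_kf)].\label{S1}
\end{equation}
For a set $S$ of indices, write the density of $y_S$ as $e^{-\one^Tx}\Psi_S(x)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $\Psi_S$ is log-concave. Differentiation under the integral shows that $\beta_S(x)=-\nabla\log\Psi_S(x)$ equals $\E[b_S\mid y_S=x]$ and has Jacobian $G_{SS}-\operatorname{Cov}(b_S\mid y_S=x)$. Hence, in the positive semidefinite order,
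\begin{equation}
0\preceq D\beta_S(x)\preceq G_{SS}.\label{jac}
\end{equation}

\subsection{Lemma\label{lem}}

\emph{We have $|m|^2\leq6\zeta$. There are numbers $\kappa_k\geq G_{kk}^{1/2}$ with $\sum_k\kappa_k^4\leq C\zeta$ such that, for each integer $p\geq1$,}
\[
\|y_k\|_p\leq C_p,\qquad\|b_k\|_p+\|\tilde b_k\|_p\leq C_p\kappa_k,
\]
\emph{where $C_p$ depends only on $p$.}\medskip

\begin{proof}
Let $\mu_k=\E y_k=1+m_k$. A nonnegative variable with log-concave density satisfies $\E y_k^p\leq p!\,\mu_k^p$ (Barlow and Proschan, 1965, Chapter 2). In particular $\operatorname{Var}y_k\leq\mu_k^2$. By (\ref{jac}) with $S=\{k\}$, it follows that $\operatorname{Cov}(y_k,b_k)=\theta_kG_{kk}\mu_k^2$ for some $\theta_k\in[0,1]$. Taking $f=1$ in (\ref{S1}) gives $m_k=-\E[y_kb_k]$, that is,
\[
m_k/\mu_k+(Gm)_k=-\theta_kG_{kk}\mu_k.
\]
Multiply by $m_k$ and sum over $k$. Since $m^TGm\geq0$, and $\mu_k<1$ when $m_k<0$,
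\[
\sum_k\frac{m_k^2}{\mu_k}\leq\sum_{k:\,m_k<0}G_{kk}|m_k|\mu_k\leq\sqrt\zeta\,\Big(\sum_k\frac{m_k^2}{\mu_k}\Big)^{1/2}.
\]
Thus $\sum m_k^2/\mu_k\leq\zeta\leq4$. This forces $\mu_k\leq6$, and the bounds on $|m|$ and $\|y_k\|_p$ follow.

The density of $\xi$ is the $\mathcal N(0,G^{-1})$ density times a log-concave function. By Theorem 5.1 of Brascamp and Lieb (1976), the absolute central moments of order $p\geq1$ of any linear function of $\xi$ are at most those under $\mathcal N(0,G^{-1})$. Under that normal law, $b_k$ has variance $G_{kk}$ and $\tilde b_k$ has variance $(GR^2)_{kk}\leq G_{kk}$. We can therefore take $\kappa_k=G_{kk}^{1/2}+|(Gm)_k|+|(Mm)_k|$, for which $\sum\kappa_k^4\leq C(\zeta+|m|^4)\leq C\zeta$.
\end{proof}

\subsection{Proposition\label{prop}}

\emph{We have $|\E[\xi^TG\xi]-\tr M|\leq C\zeta$. Moreover, if $\eta\leq1$, then (\ref{cf}) holds.}\medskip

\begin{proof}
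All products below are bounded by H\"older's inequality and the Lemma, and all implied constants are absolute. Let $r_k=G_{kk}-b_k^2$, so that $\|r_k\|_p\leq C_p\kappa_k^2$. For a vector field $F$, (\ref{S1}) gives
\begin{align*}
\E[(\xi_k+b_k)F_k]&=\E[y_k\partial_kF_k]-\E[\xi_kb_kF_k],\\
\E[\xi_kb_kF_k]&=\E[y_k(r_kF_k+b_k\partial_kF_k)].
\end{align*}
Substituting and summing over $k$, we obtain
\begin{equation}
\E[\xi^T(\Id+G)F]=\sum_k\E[y_k(1-b_k)\partial_kF_k]-\sum_k\E[y_kr_kF_k].\label{S2}
\end{equation}
Another consequence of (\ref{S1}) is
\begin{equation}
\E[y_k(1-b_k)f]=\E f+\E[y_k(\partial_kf-2b_kf)].\label{S3}
\end{equation}

Take $F=\tilde b$ in (\ref{S2}). As $\E[y_k(1-b_k)]=1+2m_k$,
\[
\E[\xi^TG\xi]-\tr M=2\sum_kM_{kk}m_k-\sum_k\E[\xi_kr_k\tilde b_k]-\E[\xi^TMr].
\]
The first term on the right is $O(\zeta)$, because $0\leq M_{kk}\leq G_{kk}$ and $|m|^2\leq6\zeta$. So is the second, because by (\ref{S1})
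\[
\E[\xi_kr_k\tilde b_k]=\E\big[y_k(-2G_{kk}b_k\tilde b_k+M_{kk}r_k-b_kr_k\tilde b_k)\big]=O(\kappa_k^4).
\]
For the third term, use (\ref{S2}) again, with $F=RMr$. Here $\partial_kF_k=-2\sum_lT_{kl}b_l$, where $T_{kl}=(RM)_{kl}G_{kl}$. Thus
\begin{equation}
\E[\xi^TMr]=-2\sum_{k,l}T_{kl}\,\E[y_k(1-b_k)b_l]-\sum_k\E[y_kr_k(RMr)_k].\label{third}
\end{equation}
The matrix $RM$ is a contraction, so the last sum is bounded in absolute value by $(\sum_k\E y_k^2r_k^2)^{1/2}(\E|r|^2)^{1/2}=O(\zeta)$. By (\ref{S3}) and $|G_{kl}|\leq\kappa_k\kappa_l$,
\[
\E[y_k(1-b_k)b_l]=(Gm)_l+O(\kappa_k^2+\kappa_l^2).
\]
The matrix $T$ is symmetric. Since $(RM)^2\preceq G^2\preceq2G$, the Cauchy--Schwarz inequality gives $\sum_k|T_{kl}|\leq2G_{ll}$. Hence the double sum in (\ref{third}) is bounded by $C\sum_lG_{ll}(|(Gm)_l|+\kappa_l^2)=O(\zeta)$. This proves the first assertion.

For the second we derive a differential equation for the characteristic function, following Tikhomirov (1980). Take $G=P$, so that $\Theta-\Theta^*=A\xi$ and $\zeta=\eta$. Let $\|f\|=1$, $x=A^*f$ and $\tilde x=Rx$. Then
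\[
|x_k|\leq P_{kk}^{1/2}\leq\kappa_k,\qquad|\tilde x|\leq1,\qquad\sigma^2:=x^T\tilde x=\langle f,B(\Id+B)^{-1}f\rangle.
\]
Put $\ell=x^T\xi=\langle f,\Theta-\Theta^*\rangle$ and $\varphi(s)=\E e^{\mathrm{i}s\ell}$. Applying (\ref{S2}) to $F=\tilde xe^{\mathrm{i}s\ell}$, and then (\ref{S3}), we get
\[
\E[\ell e^{\mathrm{i}s\ell}]=\mathrm{i}s\sigma^2\varphi(s)+\mathrm{i}s\sum_k\tilde x_kx_k\E[y_k(\mathrm{i}sx_k-2b_k)e^{\mathrm{i}s\ell}]-\sum_k\tilde x_k\E[y_kr_ke^{\mathrm{i}s\ell}].
\]
The last two terms are bounded by $C(1+s^2)\sum_k|\tilde x_k|\kappa_k^2\leq C(1+s^2)\sqrt\eta$. Therefore $|\varphi'(s)+s\sigma^2\varphi(s)|\leq C(1+s^2)\sqrt\eta$. Integrating the derivative of $e^{\sigma^2s^2/2}\varphi(s)$ gives $|\varphi(s)-e^{-\sigma^2s^2/2}|\leq C(|s|+|s|^3)\sqrt\eta$, which is (\ref{cf}).
\end{proof}

\subsection{Proof of Theorem \ref{ThUnif}\label{PfUnif}}

The function $U$ is concave, is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $U''=-1/U$. By Mills' ratio, $U(u)\geq cu\sqrt{\log(1/u)}$ for $u\leq1/2$. For $0\leq x\leq K$ we write $x_*=\min(x,K-x)$.

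(a) Let $\Omega=KV(\bq)$, with entries $\Omega_{ik}=\min(i,k)-ik/K\in[0,k_*]$. It is the inverse of the operator $(\mathcal Ds)_i=2s_i-s_{i-1}-s_{i+1}$ with boundary values $s_0=s_K=0$. The equations for $a$ become $(\mathcal Ds)_i=1/s_i$, and $(P_K)_{ik}=\Omega_{ik}/(s_is_k)$.

The function $\sigma(x)=KU(x/K)$ satisfies $\sigma''=-1/\sigma$, and $1/\sigma$ is convex. Hence
\[
\varepsilon_i:=(\mathcal D\sigma)_i-\frac1{\sigma(i)}=\int_{-1}^1(1-|t|)\Big(\frac1{\sigma(i+t)}-\frac1{\sigma(i)}\Big)dt\geq0.
\]
At a positive maximum of $s_i-\sigma(i)$ we would have $0\leq\mathcal D(s-\sigma)_i=1/s_i-1/\sigma(i)-\varepsilon_i<0$. So $s_i\leq\sigma(i)$ for all $i$. This implies $\mathcal D(\sigma-s)_i\leq\varepsilon_i$, and applying $\Omega$ gives $\sigma(i)-s_i\leq\sum_kk_*\varepsilon_k$.

We claim that $\varepsilon_k\leq C/(k_*^2\sigma(k))$. For $k_*=1$ this follows from $\sigma(k+t)\geq(1-|t|)\sigma(k)$. For $k_*\geq2$, concavity gives $\sigma(k+t)\geq\sigma(k)/2$ for $|t|\leq1$, as well as $|\sigma'(x)|\leq\sigma(x)/x_*$ and $\sigma(x)\geq cx_*$. Thus $(1/\sigma)''=(1+2\sigma'^2)/\sigma^3\leq C/(k_*^2\sigma(k))$ on $[k-1,k+1]$, and Taylor's formula proves the claim. Therefore
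\[
0\leq\sigma(i)-s_i\leq C\sum_{k\leq K/2}\frac1{k^2\sqrt{\log(K/k)}}\leq\frac C{\sqrt{\log K}}.
\]
Since $\sigma(i)\geq\sigma(1)\geq c\sqrt{\log K}$, (a) follows.

(b) Define an operator on $L^2(0,1)$ by
\[
(A_\infty f)(u)=\int_0^1\frac{t-1\{u\leq t\}}{U(t)}f(t)\,dt.
\]
In the variable $\Phi^{-1}(u)$, it takes the antiderivative with mean zero under the normal law. Hence $A_\infty\psi_{k-1}=\psi_k/\sqrt k$ for $k\geq1$. The operator $A_\infty^*A_\infty$ has eigenvalues $1/k$, and so its kernel
\[
\mathcal K(t,t')=\frac{\min(t,t')-tt'}{U(t)U(t')}
\]
is square integrable. This is the kernel of de Wet and Venter (1972).

Let $E_i$ be the interval of length $1/K$ centred at $i/K$, and put $A_Kf=\sum_{i=1}^{K-1}(K/s_i)\,g_i\int_{E_i}f$. Then $A_KA_K^*=B_K$ and $A_K\psi_0=z_K/\sqrt K$. The operator $A_K^*A_K$ has kernel $K(P_K)_{ik}$ on $E_i\times E_k$ and zero elsewhere. Its nonzero eigenvalues are those of $P_K$, so $A_K$ is a contraction. By (a), uniformly in $i$ and $k$,
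\begin{equation}
K(P_K)_{ik}=\big(1+O(1/\log K)\big)\,\mathcal K(i/K,k/K).\label{kernel}
\end{equation}
For $t\in E_i$, each of $t$, $1-t$ and $U(t)$ is within a factor $2$ of its value at $i/K$. The kernel of $A_K^*A_K$ is thus bounded by $C\mathcal K$, and it converges to $\mathcal K$ almost everywhere. By dominated convergence, $A_K^*A_K\to A_\infty^*A_\infty$ in Hilbert--Schmidt norm. Each ordered eigenvalue then converges, and so does the sum of their squares. This gives $\sum_k(\lambda_{K,k}-1/k)^2\to0$.

For bounded $f$ with compact support in $(0,1)$, (a) and bounded convergence give $A_Kf\to A_\infty f$. Since the operators are contractions, this extends to all $f\in L^2$. If $Q_j$ is the projection on the orthogonal complement of $\psi_0,\dots,\psi_{j-1}$, then
\[
\|A_KQ_j\|^2=\|Q_jA_K^*A_KQ_j\|\to\|A_\infty Q_j\|^2=1/(j+1).
\]
Hence $\limsup\|A_K-A_\infty\|\leq2/\sqrt{j+1}$ for every $j$, and $A_K\to A_\infty$ in norm. The limits of $z_K/\sqrt K$ and $B_K$ follow.

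(c) Let $D(t)=\mathcal K(t,t)$, which is symmetric about $1/2$. For $t\leq1/2$ we have $D(t)\leq C/(t\log(1/t))$ and $|D'(t)|\leq CD(t)/t$. So
\[
\Big|\frac1K\sum_{i=1}^{K-1}D(i/K)-\int_{1/K}^{1-1/K}D(t)\,dt\Big|\leq C\sum_{i\leq K/2}\frac1{i^2\log(K/i)}\to0.
\]
The integral equals $\log\log K+\log2+\gamma+o(1)$ (Bickel and van Zwet, 1978; see Berthet and Fort, 2020, Remark 2). Now (\ref{kernel}) gives (c).\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{ThW}(c)\label{PfWh}}

Let $\Sigma=P^{-1}$ and $Y=A^{-1}Z\sim\mathcal N(0,\Sigma)$, which is a positive diagonal rescaling of $\Delta Z$. Theorem 2 of Mart\'{\i}n et al.\ (2014) gives
\[
w_h=\sum_{|S|=h}o_S\Pr(Y_{S^c}\geq0\mid Y_S=0),
\]
where $o_S$ is the probability of the nonnegative orthant under $\mathcal N(0,(\Sigma_{SS})^{-1})$. By Bayes' formula, with $\Psi_S$ defined for $G=P$,
\begin{equation}
\frac{w_h}{w_0}=(2\pi)^{h/2}\sum_{|S|=h}o_S\,(\det\Sigma_{SS})^{1/2}\,\Psi_S(0).\label{wh}
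\end{equation}
By (\ref{jac}), $\beta_S$ is Lipschitz with constant $\tr P_{SS}\leq h\sqrt\eta$. Since $\E\beta_S(y_S)=(Pm)_S$, the Lemma gives $|\beta_S(0)|\leq Ch^2\sqrt\eta$. Again by (\ref{jac}),
\[
-\tfrac12h\sqrt\eta\,|x|^2\leq\log\frac{\Psi_S(x)}{\Psi_S(0)}+\beta_S(0)^Tx\leq0.
\]
As $e^{-\one^Tx}\Psi_S(x)$ integrates to one and $\eta\to0$, we conclude that $\Psi_S(0)\to1$ uniformly in $S$.

The standard deviation of $Y_{ij}$ is $\omega_{ij}=2s_is_j'$. By Theorem \ref{ThUnif}(a) and $\int_0^1U=1/(2\sqrt\pi)$,
\[
\sum\omega_{ij}\sim\frac{I^2J^2}{2\pi},\qquad\max\omega_{ij}\leq2IJ.
\]
Call $S$ separated if any two of its elements differ by at least $2$ in some coordinate. Since $\Sigma$ is a Kronecker product of tridiagonal matrices, $\Sigma_{SS}$ is then diagonal, and $o_S(\det\Sigma_{SS})^{1/2}=2^{-h}\prod_S\omega_{ij}$. For any other $S$ this quantity is at most $\prod_S\omega_{ij}$, by Hadamard's inequality. In the expansion of $(\sum\omega_{ij})^h$, the terms with two equal or neighbouring indices make up a fraction at most $9h^2\max\omega_{ij}/\sum\omega_{ij}$ of the total, and this tends to zero. So (\ref{wh}) is asymptotic to $(\sqrt{\pi/2}\sum\omega_{ij})^h/h!$, as claimed.\ \rule{0.5em}{0.5em}

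\subsection{Proof of Theorem \ref{ThN}\label{PfN}}

In this section put $m=IJ$, $\mu=n/m$, $\varepsilon=\mu^{-1/2}$ and $\rho=m^{3/5}$. The hypothesis says that $\varepsilon m^2\to0$, and hence $\varepsilon\rho^3\to0$ and $\varepsilon m\rho\to0$. Theorem \ref{ThW}(b) gives $w_0\geq\exp(-Cm\log m)$. Let $\mathcal R$ be the space of $I\times J$ matrices with zero row sums, with the Frobenius norm $|\cdot|$.

We first smooth the counts. Let $\upsilon_{ij}$, $1\leq j<J$, be independent and uniform on $(-\frac12,\frac12)$, independent of the sample, and let $\upsilon_{i0}=\upsilon_{iJ}=0$. Put
\[
N_{ij}'=N_{ij}+\upsilon_{ij}-\upsilon_{i,j-1},\qquad W^0=\varepsilon(N_{ij}-\mu)_{i,j},\qquad W=\varepsilon(N_{ij}'-\mu)_{i,j}.
\]
Both matrices lie in $\mathcal R$, and $|W-W^0|\leq\varepsilon\sqrt m$. The component of $W^0$ along a unit vector of $\mathcal R$ is a sum of independent centred variables, bounded by $\varepsilon$ and with total variance one. Bernstein's inequality and a $\frac12$-net of the sphere show that the event $\mathcal B=\{|W|\leq\rho\}$ satisfies
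\[
\Pr(\mathcal B^c)\leq5^me^{-c\rho^2}=o(w_0).
\]
The same bound holds for the probability that a standard normal vector in $\mathcal R$ has norm above $\rho-1$.

The counts are recovered from $N'$ by rounding the partial sums of each row. Thus the density of $W$ is a constant times $1/\prod N_{ij}!$. By Stirling's formula, on the ball $|W|\leq\rho$ it is a constant times
\[
\exp\big(-\tfrac12|W|^2+O(\varepsilon\rho^3+\varepsilon m\rho)\big).
\]
The ball has probability tending to one under both laws. So the density of $W$ is $1+o(1)$ times the standard normal density, uniformly on the ball.

On this ball let $X=\mathcal T(W)$ be the matrix $(\varepsilon^{-1}\log(1+\varepsilon W_{ij}))$ with its row means removed. We have $|\mathcal T(W)-W|\leq C\varepsilon\rho^2$ and $\|D\mathcal T-\Id\|\leq C\varepsilon\rho$. Hence $\mathcal T$ is injective, its Jacobian determinant is $\exp(O(\varepsilon m\rho))$, and $|X|^2-|W|^2=O(\varepsilon\rho^3)$. By the contraction principle, its image contains the ball of radius $\rho-1$.

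Let $\Theta'$ be $\sqrt m$ times $X$ with its column means removed, and put $\Theta'=0$ outside $\mathcal B$. This linear map sends a standard normal vector in $\mathcal R$ to one in $\cE$. We conclude that, uniformly over Borel sets $E\subset\cE$,
\begin{equation}
\Pr(\mathcal B,\ \Theta'\in E)=(1+o(1))\Pr(Z\in E)+o(w_0).\label{transfer}
\end{equation}

On $\mathcal B$ all counts exceed $\mu/2$ for large $n$, and $\varepsilon^{-1}|\log(N_{ij}'/N_{ij})|\leq C\varepsilon$. Therefore $\|\Theta'-\overline\Theta\|\leq C\varepsilon\sqrt m$. Moreover $(A^{-1}\Theta')_{ij}=s_is_j'\Delta_{ij}X$ with $s_is_j'\leq m$, so the coordinates of $A^{-1}\Theta'$ and $A^{-1}\overline\Theta$ differ by at most $\delta=C\varepsilon m$. Since $A\one=\Theta^*$, on $\mathcal B$ we have
\[
\{\Theta'\in\cC+\delta\Theta^*\}\subset\cO\subset\{\Theta'\in\cC-\delta\Theta^*\}.
\]
For $t=\pm\delta$, a translation of the normal density gives
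\[
\Pr(Z\in\cC+t\Theta^*)=w_0\,\E\exp\big(-t\langle\Theta,\Theta^*\rangle-t^2d/2\big).
\]
Here $0\leq\langle\Theta,\Theta^*\rangle\leq(d+\|\Theta\|^2)/2$, with $\|\Theta\|^2\sim\chi_d^2$, and $\delta d\to0$. So the expectation tends to one.

By (\ref{transfer}), the events $\cO$ and $\mathcal B\cap\{\Theta'\in\cC\}$ therefore differ by a set of probability $o(w_0)$. It follows that $\Pr(\cO)\sim w_0$, and that the law of $\Theta'$ given $\cO$ is within total variation distance $o(1)$ of the law of $\Theta$. Finally, given $\cO$, we have $\|\Theta'-\Theta^*\|=O_p(\sqrt m)$ by (\ref{conc}), and $\|\Theta'-\overline\Theta\|=o_p(m^{-3/2})$. Replacing $\Theta'$ by $\overline\Theta$ thus changes none of the limits in Theorem \ref{ThShape}.\ \rule{0.5em}{0.5em}

\end{document}
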